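\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\title{\bf A Short Consistency Proof for\\ Offline Change Detection under Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the consistency theorem of Bhatt, Fang and Li for their change detection algorithm \texttt{RC-Cat}. Catoni's inequality is applied directly to the scan statistic, so the proof needs no mean estimation theory and no separate analysis of false alarms and missed changes. It allows dependent, heavy-tailed inliers and an adversary who sees all the data, and it doubles the exponent in the error probability. The theorem is false as printed. We prove it with a tie-breaking rule and with the spacing and jump conditions that the original argument uses, and we give counterexamples to the printed versions.
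\end{abstract}

\section{Introduction}
Offline change detection asks for the number and the positions of the shifts in the mean of a recorded time series. A standard method compares the data on the two sides of each index and reports the large peaks of the difference. When the noise is heavy-tailed or some records are corrupted, the comparison has to be made robust.

\citet{BFL22} do this by passing each observation through a bounded influence function. Their main result (Theorem~4; we use the numbering of the arXiv version) says that the resulting algorithm, \texttt{RC-Cat}, finds the number of changes and locates each within one window, except with polynomially small probability. This note gives a simpler proof.

\subsection{Main Results}
\begin{enumerate}
\item We prove consistency from a single estimate: with high probability, the scan statistic is everywhere within the threshold $b$ of its noiseless counterpart. The whole argument is in Section~\ref{sec:proof} and uses no auxiliary result. It holds for every scale and threshold (Theorem~\ref{thm:main}), and the original tuning follows by substitution (Corollary~\ref{cor:main}).

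\item The printed statement has to be repaired in three places: the treatment of ties, the minimal spacing and the minimal jump. Each defect already appears on noiseless data (Section~\ref{sec:examples}). Our spacing and jump conditions are the ones on which the original proof relies. Proposition~\ref{prop:extra}, which the main proof does not use, shows in what settings weaker conditions close to the printed ones can be kept.
\end{enumerate}

\subsection{Related Literature}
The influence functions and their exponential moment bound are due to \citet{Cat12}, and the soft-truncated average to \citet{CG17}. Conditional versions of the bound appear in \citet{WR22} and \citet{BFL22}. The latter paper also has the pathwise bound on the effect of contamination that we use. Thresholding local maximizers, and proving consistency by a deterministic argument on one good event, come from \citet{NZ12}; see also \citet{EK18}. \citet{LY21} carried this scheme over to Huber contamination. Comparing a moving sum uniformly with its noiseless profile is also a familiar device; a recent instance is \citet[Theorem~7.2]{Wu26}.

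We claim none of these tools as new. The closest proof, and the only earlier one for \texttt{RC-Cat} that we know, is that of \citet{BFL22}. It passes through six auxiliary statements, which are dispensed with as follows.
\begin{itemize}
\item Their Lemma~6, Theorem~1 and Corollary~2 build and tune a mean estimator for one window. We do not estimate any window mean. Catoni's inequality allows a different sign on each term, so the difference of two windows can be treated as one sum. This is also why the exponent doubles.
\item Their Lemmas~7 and~8 treat indices far from a change and at a change separately, the second by an inequality between squares. We centre each term at its own mean, so one estimate covers all indices.
\item Their Lemma~9 finds a local maximum near each change by examining the flanking intervals, and does not address its uniqueness. We note that a point above the threshold competes only with other points above the threshold. This gives existence and uniqueness together.
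\end{itemize}

\section{Soft Truncation under Contamination}
The inliers $X_1,\dots,X_n$ are real random variables, and $\F_t=\sigma(X_1,\dots,X_t)$ with $\F_0$ trivial. Throughout, there are constants $\mu_t$ and $\M>0$ such that, for every $t$,
\begin{itemize}
\item[\textbf{C1.}] $\E[X_t\mid\F_{t-1}]=\mu_t$;
\item[\textbf{C2.}] $\E[X_t^2\mid\F_{t-1}]\le\M$.
\end{itemize}

\subsection{Contamination Model}
Fix $\eta\in(0,1)$ and an integer $k_0\ge1$. The observations $\widetilde X_1,\dots,\widetilde X_n$ are any random variables satisfying
\begin{equation}\label{eq:cont}
\#\{t\in J:\widetilde X_t\ne X_t\}\le\eta|J|
\qquad\text{for every interval $J\subset\{1,\dots,n\}$ with $|J|\ge k_0$.}
\end{equation}
Both the positions and the values of the outliers may depend on the whole sample. We call the contamination \emph{oblivious} if the outliers are confined to a set $\mathcal O$ that is independent of the inliers and has $|\mathcal O\cap J|\le\eta|J|$ for the same intervals. Their values remain arbitrary. Obliviousness is assumed only in Proposition~\ref{prop:extra}(a).

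\subsection{Influence Functions}
Fix a non-decreasing function $\psi:\mathbb R\to\mathbb R$ and a constant $A$ such that, for all $x$ and both signs,
\begin{equation}\label{eq:psi}
e^{\pm\psi(x)}\le1\pm x+x^2/2,\qquad |\psi(x)|\le A.
\end{equation}
Necessarily $A\ge\psi(1)\ge\log2$. Catoni's \emph{narrowest} function has $A=\log 2$. It is odd, equals $-\log(1-x+x^2/2)$ on $[0,1]$, and equals $\log2$ on $[1,\infty)$.

\section{Offline Change Detection}
We first recall the algorithm and then state its guarantees.

\subsection{The Algorithm}
The parameters are an integer window $w\ge k_0$, a scale $\alpha>0$, a threshold $b>0$ and a search radius $\lambda w$. For a sequence $y$ and an index $w<j\le n-w$, put
\[
D_j(y)=\frac1w\sum_{i=1}^w(y_{j+i}-y_{j-i}),
\qquad
S_w(j)=\alpha\,\bigl|D_j\bigl(\psi(\widetilde X/\alpha)\bigr)\bigr|,
\]
where $\psi$ acts term by term. \texttt{RC-Cat} reports every $j$ with $\lambda w+1\le j\le n-\lambda w$ such that
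\begin{itemize}
\item[(i)] $S_w(j)>b$, and
\item[(ii)] $j$ is the leftmost maximizer of $S_w$ over the scanned indices $i$ with $|i-j|<\lambda w$.
\end{itemize}
This is Algorithm~1 of \citet{BFL22} with the word ``leftmost'' added, which matters only when there are ties. Denote the reported indices by $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$.

\subsection{The Analysis}
Let $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$. The minimal spacing and the minimal jump are
\[
\Delta=\min_{0\le k\le K}(\tau_{k+1}-\tau_k),
\qquad
\theta=\min_{1\le k\le K}|\mu_{\tau_k}-\mu_{\tau_k-1}|.
\]
\begin{itemize}
\item[\textbf{A1.}] $\mu_t=\mu_{t-1}$ unless $t\in\{\tau_1,\dots,\tau_K\}$.
\item[\textbf{A2.}] $\lambda\ge2$ and $\Delta\ge(\lambda+2)w$.
\item[\textbf{A3.}] $\theta>2b$.
\end{itemize}

\noindent\textbf{Remark.} The conditions printed in \citet{BFL22} are $\Delta>\lambda w$ and $\theta>\sqrt{3b}$, but the proof there uses \textbf{A2} and \textbf{A3}. Their Lemma~9 needs every point of $(\tau_k+w,\tau_k+(\lambda+1)w)$ to be more than $w$ away from $\tau_{k+1}$, which is the spacing in \textbf{A2}. The inequalities in their Lemma~8 give $S_w(\tau_k)^2\ge\theta^2/2-b^2$, and this bound exceeds $b^2$ exactly under \textbf{A3}. When $b\le3/4$, the printed jump condition implies \textbf{A3}.

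\begin{theorem}\label{thm:main}
Let $\gamma=b/\alpha-\M/\alpha^2-4A\eta$. Under \textbf{A1}--\textbf{A3},
\[
\Pb\Bigl(\widehat K=K,\ \max_{1\le k\le K}|\widehat\tau_k-\tau_k|\le w\Bigr)\ge1-2ne^{-\gamma w}.
\]
\end{theorem}

The case $K=0$ is included. The event is then $\{\widehat K=0\}$, and \textbf{A2} and \textbf{A3} are not needed.

The tuning of \citet{BFL22} depends on a constant $B>1$ and a confidence level. With $c_0^2=2A(2+1/B)$, and writing $L$ for their $\log(2/\delta)$, it is
\begin{equation}\label{eq:tune}
b=2c_0\sqrt{\M\eta},
\qquad
\alpha=\sqrt{\frac{\M}{2(L/w+2A\eta)}},
\qquad
0<L\le\frac{A\eta w}{B}.
\end{equation}

\begin{corollary}\label{cor:main}
With the tuning \eqref{eq:tune}, the failure probability in Theorem~\ref{thm:main} is at most $2ne^{-2L}$. In particular, let $c>0$ and $c_1=B(c+2)/(2A)$. If $w\ge c_1\log(n)/\eta$ and $L=A\eta w/B$, then
\[
\Pb\Bigl(\widehat K=K,\ \max_{1\le k\le K}|\widehat\tau_k-\tau_k|\le w\Bigr)\ge1-n^{-c}.
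\]
\end{corollary}

This is the repaired Theorem~4 of \citet{BFL22}, and for $K=0$ it is their Corollary~5. They write one symbol for $c$ and $c_1$, although their proof requires $w\ge B\log(4n^{c+1})/(A\eta)$, a longer window than ours. If $B<2A$ and $c\ge2B/(2A-B)$, then $c_1\le c$, so one constant can serve in both places. We do not claim this for other $B$ and $c$.

The printed $\sqrt{3b}$ may be a misprint for $\sqrt3\,b$. That reading is false under \eqref{eq:cont} (Section~\ref{sec:sqrt3}), but true for oblivious contamination. The printed spacing can also be kept if the peaks are selected differently.

\begin{proposition}\label{prop:extra}
Use the tuning \eqref{eq:tune}. In Corollary~\ref{cor:main}, either or both of the following changes can be made.
\begin{itemize}
\item[(a)] If the contamination is oblivious, \textbf{A3} can be weakened to $\theta>\sqrt3\,b$. This adds at most $Ke^{-A\eta w/25}$ to the failure probability, so the bound $n^{-c}$ holds with a larger $c_1=c_1(A,B,c)$.
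\item[(b)] \textbf{A2} can be weakened to $\Delta>2w$ if the selection rule is replaced by the following one: scan from left to right, report the first $j$ with $S_w(j)>b$, resume the scan at $j+2w$, and repeat.
\end{itemize}
\end{proposition}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Put $\xi_t=\psi(X_t/\alpha)-\mu_t/\alpha$. By \eqref{eq:psi}, \textbf{C1}, \textbf{C2} and $1+x\le e^x$,
\[
\E\bigl[e^{\pm\xi_t}\mid\F_{t-1}\bigr]
\le e^{\mp\mu_t/\alpha}\Bigl(1\pm\frac{\mu_t}{\alpha}+\frac{\M}{2\alpha^2}\Bigr)
\le e^{\M/(2\alpha^2)}.
\]
Since $wD_j(\xi)$ is a sum of $2w$ terms $\pm\xi_t$ with distinct indices, successive conditioning gives $\E e^{\pm wD_j(\xi)}\le e^{w\M/\alpha^2}$. By Markov's inequality and a union bound, with probability at least $1-2ne^{-\gamma w}$ we have $|D_j(\xi)|\le b/\alpha-4A\eta$ for all $j$. We work on this event. Contamination alters at most $2\eta w$ of the values of $\psi$ in $S_w(j)$, each by at most $2A$. Hence
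\[
\bigl|S_w(j)-|D_j(\mu)|\bigr|\le\alpha|D_j(\xi)|+4A\eta\alpha\le b
\qquad\text{for all }j.
\]
Now $|D_{\tau_k}(\mu)|\ge\theta>2b$, while $D_j(\mu)=0$ outside the blocks $I_k=[\tau_k-w,\tau_k+w)$. Therefore
\begin{equation}\label{eq:sandwich}
\{\tau_1,\dots,\tau_K\}\ \subset\ H:=\{j:S_w(j)>b\}\ \subset\ I_1\cup\dots\cup I_K.
\end{equation}

By \textbf{A2}, the blocks lie in the search range, have diameter less than $\lambda w$, and are more than $\lambda w$ apart. A point of $H$ can be beaten or tied only by another point of $H$. So a point of $H\cap I_k$ satisfies (ii) if and only if it is the leftmost maximizer of $S_w$ on $H\cap I_k$. This set contains $\tau_k$, so it has exactly one leftmost maximizer. Thus the algorithm reports one point in each block and nothing else. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
Put $v=\M/\alpha^2$ and $\beta=b/(2\alpha)$. By \eqref{eq:tune}, $v=2L/w+4A\eta\le c_0^2\eta$, so
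\begin{equation}\label{eq:beta}
\beta=\sqrt{v\,c_0^2\eta}\ \ge\ v\ \ge\ 4A\eta.
\end{equation}
Hence $\gamma=2\beta-v-4A\eta\ge v-4A\eta=2L/w$. In the second assertion $2L\ge(c+2)\log n$, so $2ne^{-2L}\le2n^{-c-1}\le n^{-c}$. \qed

\subsection{Proof of Proposition~\ref{prop:extra}}
\emph{Part (a).} Only the first inclusion in \eqref{eq:sandwich} used \textbf{A3}. It therefore suffices to show that $\Pb(S_w(\tau_k)\le b)\le e^{-A\eta w/25}$ for each $k$. We use the inequality
\begin{equation}\label{eq:half}
e^{\pm\psi(x)/2}\le q(\pm x),\qquad q(x)=1+x/2+2x^2/9.
\end{equation}
Since $-\psi(-x)$ satisfies the same hypotheses as $\psi$, it is enough to check the upper sign. We have $q\ge23/32>2^{-1/2}$ everywhere. For $x\le-1$, monotonicity gives $e^{\psi(x)}\le e^{\psi(-1)}\le1/2$. For $x\ge-1$, combine \eqref{eq:psi} with
\[
q(x)^2-(1+x+x^2/2)=x^2\bigl[(2x/9+1/2)^2-1/18\bigr]\ge0.
\]

Condition on $\mathcal O$, which preserves \textbf{C1} and \textbf{C2}. By symmetry, assume that the mean rises at $\tau_k$, from $\mu_-$ to $\mu_+$. In each of the two windows at $\tau_k$, take the first $m=\lceil(1-\eta)w\rceil$ indices outside $\mathcal O$. Let $Z$ be the sum of $\psi(X_t/\alpha)$ over the chosen indices on the right, minus the same sum on the left. The remaining terms have total modulus at most $2A\eta w\le\beta w/2$, by \eqref{eq:beta}. So $S_w(\tau_k)\le b$ forces $Z\le5\beta w/2$.

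By \eqref{eq:half}, successive conditioning and the AM--GM inequality,
\[
\E e^{-Z/2}
\le\Bigl(1-\frac{\mu_+}{2\alpha}+\frac{2v}{9}\Bigr)^m\Bigl(1+\frac{\mu_-}{2\alpha}+\frac{2v}{9}\Bigr)^m
\le(1-0.64\beta)^{2m}.
\]
Indeed, both brackets are positive by \eqref{eq:half}, and their average is at most $1-(\sqrt3/2-2/9)\beta$.

Since $|\mu_\pm|\le\sqrt\M$, we have $2\sqrt3\,\beta<\theta/\alpha\le2\sqrt v\le2\sqrt\beta$, so $\beta<1/3$. Also $\eta\le\beta/(4\log2)\le0.361\beta$. Comparing power series gives $-\log(1-y)\ge y/(1-y/2)$ on $[0,1)$, and hence
\[
-2m\log(1-0.64\beta)\ \ge\ 1.28\,\beta w\,\frac{1-0.361\beta}{1-0.32\beta}\ \ge\ 1.26\,\beta w.
\]
For the last step, the fraction is decreasing in $\beta$ and exceeds $0.9847$ at $\beta=1/3$. Markov's inequality now gives
\[
\Pb(Z\le5\beta w/2)\le e^{1.25\beta w}\,\E e^{-Z/2}\le e^{-\beta w/100}\le e^{-A\eta w/25}.
\]

\emph{Part (b).} Both derivations of \eqref{eq:sandwich} remain valid when $\Delta>2w$. Suppose that the scan is to the right of $I_1,\dots,I_{k-1}$ and has not passed $\tau_k$; this holds at the start for $k=1$. By \eqref{eq:sandwich}, the next report $j$ lies in $[\tau_k-w,\tau_k]$. Then $\tau_k+w\le j+2w<\tau_{k+1}$, so the supposition holds for $k+1$. After the $K$th report, no point of $H$ remains. \qed

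\section{Counterexamples}\label{sec:examples}
Take the narrowest $\psi$, $A=\log2$, $B=2$, an integer $\lambda\ge2$, and the tuning \eqref{eq:tune} with $L=A\eta w/B$. Then $b=2\sqrt{5A\M\eta}$ and $\alpha=2\M/b$. Fix a small $\eta$, and let $w=k_0=\lceil c_1\log(n)/\eta\rceil$ for any sufficiently large constant $c_1$. The changes are placed near $n/2$, and $n\to\infty$.

\subsection{Noiseless Data}
Let $\M=1$ and $\widetilde X_t=X_t=\mu_t$. We have $\psi(x)\le x$ for $x\ge0$. As $\eta\to0$, we also have $b\to0$ and $h:=\alpha\psi(1/\alpha)\to1$.

\emph{The condition $\theta>\sqrt{3b}$ is not sufficient.} Multiplying the data, $\sqrt\M$, $\alpha$ and $b$ by $s>0$ preserves the tuning and the output, and $s\theta>\sqrt{3sb}$ for large $s$. So the condition can be met by a change of units, in this example and in all those below. Yet a single step from $0$ to $b/2$ gives $S_w\le b/2$ everywhere, and nothing is reported.

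\emph{Ties must be broken.} For a single step from $0$ to $1$ at $\tau$, the maximum $h>b$ of $S_w$ is attained at both $\tau-1$ and $\tau$. Without the word ``leftmost'', $\widehat K=2$.

\emph{The spacing $\Delta>\lambda w$ is not sufficient.} Take the successive means $-3b$, $0$, $1$, with $\tau_2-\tau_1=\lambda w+1$. Then \textbf{A3} holds. The statistic vanishes off the two blocks. On $I_k$ it equals $h_k(1-d/w)$, where $d$ is the distance to $\{\tau_k-1,\tau_k\}$, $h_1\le3b$ and $h_2=h$. Any $j\in I_1$ with $S_w(j)>b$ therefore has $j>\tau_1-1-2w/3$. Its search neighbourhood then contains a point within $2w/3+2$ of $\tau_2-1$. At that point the statistic is at least $h(1/3-2/w)>3b\ge S_w(j)$. So the first change is missed, however ties are broken.

\subsection{Data-dependent Contamination}\label{sec:sqrt3}
We show that $\theta>\sqrt3\,b$ is not sufficient under \eqref{eq:cont}, even against an adversary who never sees future data. Take $\M=5A\eta$, so that $\alpha=1$ and $b=10A\eta$. Let $Y_t$ be independent, equal to $3/2$ with probability $1.5\eta$ and to $3.78\eta$ otherwise. Put $X_t=-Y_t$ for $t<\tau$ and $X_t=Y_t$ for $t\ge\tau$. For small $\eta$,
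\[
\E X_t^2=3.375\eta+O(\eta^2)<\M,
\qquad
\theta=12.06\eta+O(\eta^2)>\sqrt3\,b.
\]
The adversary reverses the sign of each value of modulus $3/2$, independently with probability $0.66$. Each index is then corrupted with probability $0.99\eta$, and
\[
|\E\psi(\widetilde X_t)|=(3.78-0.48A)\eta+O(\eta^2)<3.45\eta<b/2.
\]
By the inequality of \citet{Hoe63}, an average of $k$ independent variables in $[-1,1]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-k\epsilon^2/2}$. Apply this to the corruption indicators and to $\psi(\widetilde X_t)$, on each of the at most $n^2$ intervals of length at least $w$. With probability tending to one, \eqref{eq:cont} holds and every window average of $\psi(\widetilde X_t)$ has modulus below $b/2$. On this event $\widehat K=0$. To make \eqref{eq:cont} hold surely, let the adversary skip any reversal that would violate it; on the same event, none is skipped.

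\section{Conclusion}
Once its statement is repaired, the consistency theorem for \texttt{RC-Cat} follows from one exponential moment bound for a signed sum. That bound confines the points above the threshold to well-separated blocks, one around each change, and the local search picks exactly one point from each block.

\end{document}
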